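\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Search}{\textsf{Search}}

\title{Beating One Half for Submodular and Linear Sums over Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We study the maximization of a monotone submodular function over the matchings of a graph. The best approximation ratio known for this problem, even in bipartite graphs, is the ratio $1/2-\eps$ obtained by local search more than fifteen years ago~\cite{LSV10,FNSW11}. We give a randomized polynomial time $(1/2+\delta)$-approximation for general graphs, where $\delta>0$ is a very small absolute constant. The objective may also include a non-positive linear component, on which the algorithm loses nothing. The main idea is that, when a suitably reweighted local search fails to beat $1/2$, the overlaps between the edges of its output reveal which pairs of vertices are matched by the optimal solution.

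\medskip
\noindent \textbf{Keywords:} submodular maximization, matchings, local search
\end{abstract}

\section{Introduction}

The continuous side of monotone submodular maximization is well understood. Continuous greedy solves the multilinear relaxation up to the optimal factor of $1-1/e$ over every solvable polytope~\cite{CCPV11,NW78}. Moreover, Sviridenko et al.~\cite{SVW17} and Feldman~\cite{F18} showed that a linear component can be added to the objective for free. Given a monotone submodular function $g$ and a linear function $\ell$, their algorithms find a fractional solution of value $(1-1/e)\cdot g(OPT)+\ell(OPT)$, up to a small error. Fractional solutions in a matroid polytope can be rounded without loss~\cite{CCPV11}, and so for a matroid constraint these results settle the discrete problem as well.

The picture changes already for matchings. The matching polytope is solvable, but rounding in it is inherently lossy. For example, color the two perfect matchings of a $4$-cycle red and blue, and let $g$ count the colors appearing in a set of edges. Every matching has value at most $1$, while the fractional matching that gives $1/2$ to every edge has multilinear value $3/2$. Hence, multiplying the guarantee of a solver by the guarantee of a rounding procedure cannot give a ratio better than $\frac23(1-1/e)<0.43$.

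Combinatorial algorithms do better. The greedy algorithm has a ratio of $1/3$~\cite{FNW78}. Lee et al.~\cite{LSV10} proved that local search with large exchanges has a ratio of $1/2-\eps$ for the intersection of two matroids, and thus for bipartite matchings. Feldman et al.~\cite{FNSW11} obtained the same ratio for matchings and $b$-matchings in general graphs. To the best of our knowledge, this ratio has not been improved since (see~\cite{CRSVZ26} for a recent account). For a single matroid, local search can be pushed beyond $1/2$ by guiding it with an auxiliary potential~\cite{FW14}, but the analysis of this method depends on exchanging one element at a time. In a matching one has to exchange entire alternating paths, whose edges can overlap in value. This leaves a basic question: is $1/2$ the right ratio for matchings?

\subsection{Our Result}

We show that it is not. For $\delta=10^{-24}$, our algorithm finds in any graph a matching $S$ with $g(S)\geq(1/2+\delta)\cdot g(OPT)$. More generally, given a non-positive linear function $\ell$, it guarantees
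\[
	g(S)+\ell(S)\geq(1/2+\delta)\cdot g(OPT)+\ell(OPT)\enspace.
\]
The result is qualitative. We have not tried to optimize $\delta$, and the degree of the polynomial bounding the running time is huge.

Like the algorithm of Feldman~\cite{F18}, our algorithm optimizes a reweighted sum of components that changes during the execution. Let us explain why this helps, assuming for simplicity that $\ell=0$. If local search never finds a matching of value noticeably above $g(OPT)/2$, then its standard analysis is essentially tight at every local optimum. We exploit this tightness in three steps.
\begin{itemize}
	\item Since $g$ leaves no slack in the analysis, a second submodular function added to it with a small weight gets an approximation guarantee of its own. This lets us steer the local search.
	\item We steer towards matchings whose sparse random samples are valuable. In such a local optimum, a typical edge is worth on its own as much as the \emph{two} optimal edges it blocks would add to the solution. This has two consequences. First, almost no value lies on edges parallel to optimal edges, because such an edge blocks only one optimal edge. Second, two edges blocking the same optimal edge must overlap in value.
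	\item Overlaps can be measured with value queries, and their total is bounded. The second consequence therefore gives a weighted list of vertex pairs, a constant fraction of whose weight is on pairs matched by $OPT$. We then repeatedly steer the local search towards pairs of the list that it has not yet used. Within a constant number of rounds it must place significant value on pairs matched by $OPT$, which contradicts the first consequence.
\end{itemize}

\subsection{Additional Related Work}

Guiding a submodular local search by the values of random subsets of its solution is an idea of Filmus and Ward~\cite{FW14}, and Sviridenko et al.~\cite{SVW17} extended it to submodular and linear sums. Doubling the costs in order to lose nothing on them in a $1/2$-approximation appears in the work of Nikolakaki et al.~\cite{NET21}. Our overlaps are analogous to conditional mutual information, and using them to discover a hidden structure is in the spirit of Chow and Liu~\cite{CL68}.

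Ward~\cite{W12} used non-oblivious local search to get a ratio of $2/(k+3)-\eps$ for $k$-exchange systems. This improves over the ratio $1/k-\eps$ of~\cite{FNSW11} when $k\geq4$, whereas matchings correspond to $k=2$. Bruggmann and Zenklusen~\cite{BZ22} studied the rounding of fractional matchings by contention resolution schemes. Recently, Chekuri et al.~\cite{CRSVZ26} studied submodular maximization over \emph{perfect} bipartite matchings.

\section{Preliminaries} \label{sec:preliminaries}

This section fixes our notation, collects a few known facts and states our result formally.

We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. For a set function $f$, we let $f(A\mid S)\triangleq f(S\cup A)-f(S)$, and we drop the braces around singletons. For a vector $w$, we let $w(A)\triangleq\sum_{u\in A}w(u)$. A function $f$ is \emph{submodular} if $f(u\mid S)\geq f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$, and it is \emph{monotone} if all these marginals are non-negative. When a set $A$ is ordered, $A_{<u}$ is the set of its elements that precede $u$. The next observation is immediate from submodularity.

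\begin{observation} \label{obs:order}
Let $f$ be submodular, let $A$ be an ordered set disjoint from a set $T$, and let $w(u)=f(u\mid T\cup A_{<u})$ for $u\in A$. Then $w(A)=f(A\mid T)$, and $w(B)\leq f(B\mid T')$ for every $B\subseteq A$ and $T'\subseteq T$.
\end{observation}

Let $\RSet_t(S)$ be a random set that contains every element of $S$ independently with probability $t$. For a non-negative monotone submodular function $g$, define $g_t(S)\triangleq\bE[g(\RSet_t(S))]$. This is the value of the multilinear extension of $g$ at $t\cdot\one_S$. The function $g_t$ is non-negative, monotone and submodular, and $g_t\leq g$.

\begin{observation} \label{obs:sample}
If $S$ and $O$ are disjoint, then $g_t(O\mid S)\geq t\cdot[g(O)-g_t(S)]$.
\end{observation}
\begin{proof}
Condition on $T=\RSet_t(S)$. By Observation~\ref{obs:order} and monotonicity, $\bE[g(\RSet_t(O)\mid T)]\geq t\cdot g(O\mid T)\geq t\cdot[g(O)-g(T)]$. Now take the expectation over $T$.
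\end{proof}

We also need the following classical way to cap a submodular function.

\begin{lemma}[Edmonds~\cite{E70}] \label{lem:cap}
Let $g\colon2^\cN\to\nnR$ be monotone and submodular with $g(\varnothing)=0$, and let $\beta\in\nnR^\cN$. Then the function
\[
	g^\beta(S)\triangleq\min_{X\subseteq S}\{g(X)+\beta(S\setminus X)\}
\]
is non-negative, monotone and submodular.
\end{lemma}

Clearly, $g^\beta\leq g$ and $g^\beta(u)\leq\beta(u)$. The function $g^\beta$ can be evaluated in polynomial time by submodular function minimization~\cite{S00}.

In our problem, the ground set $\cN$ consists of the $n$ edges of a loopless graph, which may have parallel edges. We are given a value oracle for a non-negative monotone submodular function $g\colon2^\cN\to\nnR$, and a linear function $\ell$ with $\ell(u)\leq0$ for every edge $u$. We look for a matching $S$ maximizing $g(S)+\ell(S)$.

\begin{theorem} \label{thm:main}
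Let $\delta=10^{-24}$. There is a randomized polynomial time algorithm that outputs a matching $S$ such that, with probability at least $1-2^{-n}$,
\[
	g(S)+\ell(S)\geq(1/2+\delta)\cdot g(O)+\ell(O)\qquad\text{for every matching $O$.}
\]
\end{theorem}

Setting $\ell=0$ gives a $(1/2+\delta)$-approximation for monotone submodular maximization over matchings. The theorem extends to $b$-matchings, and hence to the intersection of two partition matroids. To see this, replace every vertex $v$ by $\min\{b(v),\deg(v)\}$ copies, and place a copy of every edge between each two copies of its endpoints. Evaluate $g$ on the set of underlying edges, and let every copy inherit the linear coefficient of its edge. Every $b$-matching lifts to a matching with the same values of $g$ and $\ell$, and every matching projects to a $b$-matching that is at least as good. Our proof does not cover the intersection of two arbitrary matroids, and we leave that case open.

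\section{Algorithm} \label{sec:algorithm}

We now prove Theorem~\ref{thm:main}. To keep the presentation simple, we assume in this section that the expectations used by the algorithm can be computed exactly. Appendix~\ref{app:sampling} removes this assumption by standard sampling. Throughout, $c\triangleq-\ell$ is the non-negative \emph{cost} function, and
\[
	\eps=10^{-4},\qquad q=\eps^2,\qquad\delta=q^3,\qquad L=8/\delta+1\enspace.
\]
Let $OPT$ be a matching maximizing $(1/2+\delta)\cdot g-c$. It suffices to prove the guarantee for $O=OPT$.

The instance is first preprocessed in three steps.
\begin{itemize}
	\item We subtract $g(\varnothing)$ from $g$. The guarantee for the new function implies the guarantee for the original one, so from now on $g(\varnothing)=0$.
	\item We delete every edge $u$ with $c(u)>\frac23g(u)$. Such an edge is not in $OPT$, since by submodularity its removal would increase $(1/2+\delta)\cdot g-c$.
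	\item We give every remaining edge a parallel \emph{twin} of the same cost, and extend $g$ by treating twins as the same element. This keeps $g$ monotone and submodular. A matching contains at most one of two twins, so the problem is unchanged.
\end{itemize}
From now on $n$ is the number of edges after these steps, and $M\triangleq\max_{u\in\cN}g(u)$. If no edge of positive value remains, then the empty matching satisfies the theorem. Thus, we assume $M>0$.

Our basic subroutine is Algorithm~\ref{alg:search}. Its input is a \emph{steering function} $h$, which is a non-negative monotone submodular function obeying $h\leq g$.

\begin{algorithm}[ht]
\caption{\Search$(h)$} \label{alg:search}
\DontPrintSemicolon
Let $\Psi\gets g_q/q+\eps h-c$ and $\Phi\gets g-2c+q^2\Psi$.\\
Let $S\gets\varnothing$.\\
\While{some matching $S'$ has $|S\triangle S'|\leq L$ and $\Phi(S')>\Phi(S)+\delta M/(2n)$}
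{
	Update $S\gets S'$.
}
\Return{$S$}.
\end{algorithm}

Note that $\Phi$ is submodular, $\Phi(\varnothing)=0$ and $\Phi\leq(1+2q)g-2c$. In particular $\Phi\leq2nM$, so the search ends after $O(n^2/\delta)$ iterations. The only properties of its output $S$ that we use are
\begin{equation} \label{eq:local}
	\Phi(S)\geq0\qquad\text{and}\qquad\Phi(S')\leq\Phi(S)+\frac{\delta M}{2n}\quad\text{for every matching $S'$ with $|S\triangle S'|\leq L$.}
\end{equation}

For two distinct edges $r$ and $s$ of a matching $S$, define their \emph{overlap} as
\[
	I_S(r,s)\triangleq\int_q^{1/2}\Big(\bE[g(s\mid\RSet_t(S-s))]-\bE[g(s\mid\RSet_t(S-s)+r)]\Big)\,dt\enspace.
\]
The overlap is non-negative by submodularity. Our main algorithm, Algorithm~\ref{alg:main}, turns the overlaps within one local optimum into \emph{credits} on unordered pairs of vertices. For an edge $u$, we denote by $\beta(u)$ the current credit of its pair of endpoints. Thus, parallel edges share a single credit. The algorithm then repeatedly searches for a matching that uses much credit, and removes the credit that was used.

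\begin{algorithm}[ht]
\caption{\textsf{Overlap Guided Local Search}$(g,c)$} \label{alg:main}
\DontPrintSemicolon
Let $S_0\gets\Search(g_{1/2})$.\\
For every two distinct edges $r,s\in S_0$, set to $I_{S_0}(r,s)+I_{S_0}(s,r)$ the credit of each of the four pairs formed by an endpoint of $r$ and an endpoint of $s$. Set all other credits to $0$.\\
\For{$i=1$ \KwTo $200$}
{
	Let $S_i\gets\Search(g^\beta)$.\\
	Order $S_i$ arbitrarily, and let $y_i(s)\gets g^\beta(s\mid(S_i)_{<s})$ for every $s\in S_i$.\\
	For every $s\in S_i$, decrease the credit of the pair of endpoints of $s$ by $y_i(s)$.
}
\Return{a maximizer of $g-c$ among $\varnothing$, the single edges and $S_0,S_1,\dotsc,S_{200}$}.
\end{algorithm}

The credits remain non-negative because $y_i(s)\leq g^\beta(s)\leq\beta(s)$. Hence, $g^\beta$ is always a valid steering function by Lemma~\ref{lem:cap}, and the algorithm runs in polynomial time.

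We turn to the analysis. If $g(OPT)=0$, then the empty matching satisfies the theorem. Otherwise, we may scale $g$ and $c$ so that $g(OPT)=1$, because scaling does not affect the algorithm. Call a matching $S$ \emph{bad} if
\[
	g(S)-c(S)<1/2+\delta-c(OPT)\enspace.
\]
\textbf{For the rest of this section we assume that all the matchings compared in the last line of Algorithm~\ref{alg:main} are bad}, and we derive a contradiction. The edge of value $M$ has $g-c\geq M/3$, so the assumption implies $M\leq2$. Comparing $OPT$ with the empty matching also shows that $c(OPT)\leq1$.

Whenever we discuss a matching $S$, we denote by $O$ the matching obtained from $OPT$ by replacing every edge of $OPT\cap S$ with its twin. Thus, $O$ is disjoint from $S$, $g(O)=1$ and $c(O)=c(OPT)$. We order $O$ arbitrarily. Two edges \emph{touch} if they share a vertex. For $Y\subseteq S$, let $N(Y)$ be the set of edges of $O$ that touch an edge of $Y$. Finally, let $O_1$ be the set of edges of $O$ that touch at most one edge of $S$.

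The next lemma is the usual local search inequality for matchings, applied while a part $Y$ of the solution is kept fixed. Its proof follows~\cite{LSV10,FNSW11} and appears in Appendix~\ref{app:swap}.

\begin{lemma} \label{lem:swap}
Let $S$ be the output of $\Search(h)$, and let $\phi(o)=\Phi(o\mid S\cup O_{<o})$ for $o\in O$. Then, for every $Y\subseteq S$ and $B\subseteq O\setminus N(Y)$,
\[
	\Phi(S)-\Phi(Y)\geq\phi(B)-2\delta\enspace.
\]
\end{lemma}

When $S$ is bad this inequality has almost no slack, which forces the following structure.

\begin{lemma} \label{lem:structure}
If the output $S$ of $\Search(h)$ is bad, then there are weights $m\colon O\to\nnR$ such that
\begin{enumerate}
	\item[(a)] $m(B)\leq g(B)$ for every $B\subseteq O$, and $m(O)+c(S)\leq1/2+3q^2$;
	\item[(b)] $g(Y)\leq m(N(Y))+2c(Y)+3q^2$ for every $Y\subseteq S$;
	\item[(c)] $c(S)+m(O_1)\leq\eps$;
	\item[(d)] $1-2\eps\leq g_q(S)/q\leq1+4q$;
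	\item[(e)] $h(S)\geq h(O\mid S)-10\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $0\leq\Phi(S)\leq(1+2q)g(S)-2c(S)$, we have $g(S)-c(S)\geq g(S)/3$. As $S$ is bad, this gives $h(S)\leq g(S)\leq2$. Let $f=g-2c$ and $\rho=1/2-c(S)-c(O)$. The badness of $S$ also gives
\begin{equation} \label{eq:rho}
	f(S)\leq\rho+\delta\qquad\text{and}\qquad f(O\mid S)\geq1-g(S)-2c(O)\geq\rho-\delta\enspace.
\end{equation}
Define $m(o)=\max\{0,f(o\mid S\cup O_{<o})\}$. By Observation~\ref{obs:order}, $m(B)\leq g(B)$ for every $B\subseteq O$, and $m(O)\geq f(O\mid S)\geq\rho-\delta$.

Fix $Y\subseteq S$, and let $B$ consist of the edges of $O\setminus N(Y)$ on which $m$ is positive. Since $g_q$ and $h$ are non-negative and monotone,
\begin{align*}
	\phi(B)&\geq m(B)-q^2c(B)\geq m(O)-m(N(Y))-q^2\enspace,\\
	\Phi(S)-\Phi(Y)&\leq f(S)-f(Y)+q\cdot g_q(S)+2\eps q^2\enspace.
\end{align*}
Let $\xi=q\cdot g_q(S)+1.1q^2$. Lemma~\ref{lem:swap} and~\eqref{eq:rho} now imply, as $4\delta+2\eps q^2\leq0.1q^2$, that
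\[
	f(Y)+m(O)-m(N(Y))\leq\rho-\delta+\xi\enspace.
\]
We use this inequality once with $Y=\varnothing$, and once together with $m(O)\geq\rho-\delta$, to get
\begin{equation} \label{eq:freeze}
	m(O)\leq\rho+\xi\qquad\text{and}\qquad g(Y)\leq m(N(Y))+2c(Y)+\xi\quad\text{for every $Y\subseteq S$.}
\end{equation}

Now let $Y=\RSet_q(S)$. An edge of $O$ belongs to $N(Y)$ with probability at most $2q$, and an edge of $O_1$ with probability at most $q$. Taking expectations in~\eqref{eq:freeze} therefore yields
\[
	g_q(S)\leq q\cdot[2m(O)-m(O_1)+2c(S)]+\xi\leq q\cdot[1-2c(O)-m(O_1)]+(1+2q)\xi\enspace.
\]
In particular, $g_q(S)\leq q+2\xi=q+2q\cdot g_q(S)+2.2q^2$. Hence, $g_q(S)\leq1.5q$ and $\xi\leq3q^2$. Parts (a) and (b) now follow from~\eqref{eq:freeze}, and the last display becomes
\begin{equation} \label{eq:upper}
	g_q(S)/q\leq1-2c(O)-m(O_1)+4q\enspace.
\end{equation}

To get a bound in the other direction, apply Lemma~\ref{lem:swap} with $Y=\varnothing$ and $B=O$. This gives $\Phi(S)\geq\Phi(O\mid S)-2\delta$. Recall that $\Phi=f+q^2\Psi$, and that $f(S)\leq f(O\mid S)+2\delta$ by~\eqref{eq:rho}. Thus, $\Psi(S)\geq\Psi(O\mid S)-4q$. Observation~\ref{obs:sample} shows that $g_q(O\mid S)/q\geq1-g_q(S)\geq1-2q$, and therefore
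\begin{equation} \label{eq:lower}
	g_q(S)/q+\eps h(S)-c(S)\geq1+\eps h(O\mid S)-c(O)-6q\enspace.
\end{equation}
Combining~\eqref{eq:upper} and~\eqref{eq:lower}, we obtain
\[
	c(S)+c(O)+m(O_1)\leq\eps\cdot[h(S)-h(O\mid S)]+10q\enspace.
\]
The left side is non-negative, which proves (e). Since $S$ is bad, $h(S)\leq g(S)\leq0.6+c(S)$. So the left side is at most $(0.6\eps+10q)/(1-\eps)\leq\eps$, which proves (c). Finally, the upper bound in (d) follows from~\eqref{eq:upper}. The lower bound follows from~\eqref{eq:lower}, because we now know that $h(S)\leq0.7$ and $c(O)\leq\eps$.
\end{proof}

The first consequence of this structure is that a bad local optimum avoids the vertex pairs matched by $OPT$.

\begin{corollary} \label{cor:parallel}
If the output $S$ of $\Search(h)$ is bad, and $X$ is the set of edges of $S$ that have the same endpoints as some edge of $OPT$, then $g(X)\leq3\eps$.
\end{corollary}
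\begin{proof}
An edge $s\in X$ touches only the edge of $O$ parallel to it, and that edge touches no other edge of $S$. Thus, $N(X)\subseteq O_1$. Parts (b) and (c) of Lemma~\ref{lem:structure} give $g(X)\leq m(O_1)+2c(S)+3q^2\leq3\eps$.
\end{proof}

The next two lemmata show that a constant fraction of the initial credit lies on exactly these pairs. In their proofs we write $S=S_0$, $I=I_{S_0}$ and $\alpha_s(t)=\bE[g(s\mid\RSet_t(S-s))]$. The function $\alpha_s$ is non-negative and non-increasing. It is a partial derivative of the multilinear extension of $g$, so by the chain rule $\sum_{s\in S}\alpha_s(t)=\frac{d}{dt}g_t(S)$.

\begin{lemma} \label{lem:total}
The sum of the initial credits of all the vertex pairs is at most $4+16q$.
\end{lemma}
\begin{proof}
Fix $s\in S$ and let $T=\RSet_t(S-s)$. By the chain rule and submodularity,
\[
	-\alpha'_s(t)=\sum_{r\in S-s}\bE[g(s\mid T-r)-g(s\mid T+r)]\geq\sum_{r\in S-s}\bE[g(s\mid T)-g(s\mid T+r)]\enspace.
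\]
Integrating over $[q,1/2]$ gives $\sum_{r\in S-s}I(r,s)\leq\alpha_s(q)$. Additionally, by Lemma~\ref{lem:structure}(d),
\[
	\sum_{s\in S}\alpha_s(q)\leq\frac1q\int_0^q\sum_{s\in S}\alpha_s(t)\,dt=\frac{g_q(S)}{q}\leq1+4q\enspace.
\]
The lemma follows because every term $I(r,s)$ contributes to the credits of four pairs.
\end{proof}

\begin{lemma} \label{lem:learn}
Let $m$ be the weights that Lemma~\ref{lem:structure} provides for $S_0$. The initial credits obey
\[
	\sum_{o\in O}\min\{\beta(o),m(o)\}\geq\frac1{12}-13\eps\enspace.
\]
\end{lemma}
\begin{proof}
The union of two matchings is bipartite. Thus, we can label the vertices so that every edge of $S\cup O$ has one \emph{left} and one \emph{right} endpoint. For $s\in S$, let $m_L(s)$ and $m_R(s)$ be the weights of the edges of $O$ covering the left and the right endpoint of $s$, respectively, where a missing edge has weight $0$. Note that $m_R(S)\leq m(O)$.

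Let $S^*$ be the set of edges $s\in S$ whose left endpoint is covered by an edge of $O\setminus O_1$. For $s\in S^*$, denote this edge by $o(s)$, and let $r(s)\neq s$ be the other edge of $S$ that $o(s)$ touches. Define
\[
	W=\{s\in S^*\mid I(r(s),s)\leq m_L(s)/2\}\qquad\text{and}\qquad\Lambda=\sum_{s\in W}I(r(s),s)+\frac{m_L(S\setminus W)}{2}\enspace.
\]
An edge $s\in S^*$ contributes to $\Lambda$ the amount $\min\{I(r(s),s),m_L(s)/2\}$. This is at most $\min\{\beta(o(s)),m(o(s))\}$, because $o(s)$ joins an endpoint of $s$ to an endpoint of $r(s)$. The edges $o(s)$ are distinct, and the edges of $S\setminus S^*$ contribute together at most $m(O_1)\leq\eps$. Hence, it suffices to prove that $\Lambda\geq1/12-12\eps$.

Give every edge $s\in S$ an independent uniformly random time $t_s\in[0,1]$. Order $S$ by these times, and let $w(s)=g(s\mid S_{<s})$. By Observation~\ref{obs:order} and Lemma~\ref{lem:structure}(b), for every outcome of the times,
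\begin{equation} \label{eq:pointwise}
	w(Y)\leq m(N(Y))+2c(Y)+3q^2\qquad\text{for every $Y\subseteq S$.}
\end{equation}
In particular, $Y$ may depend on the times. Let $a(s)=\int_q^{1/2}\alpha_s(t)\,dt$. Given $t_s=t$, the set $S_{<s}$ is distributed like $\RSet_t(S-s)$. If $t>q$ and we also condition on $t_r\leq q$ for an edge $r\neq s$, then $S_{<s}$ is distributed like $\RSet_t(S-s)+r$. Therefore,
\begin{equation} \label{eq:expectations}
	\bE\big[w(s)\cdot\one[q<t_s\leq1/2]\big]=a(s),\qquad
	\bE\big[w(s)\cdot\one[t_r\leq q<t_s\leq1/2]\big]=q\cdot[a(s)-I(r,s)]\enspace.
\end{equation}

We apply~\eqref{eq:pointwise} to two random sets. The first is $Y=\{s\in S\setminus W\mid q<t_s\leq1/2\}$. Every edge belongs to it with probability at most $1/2$, and $m(N(Y))\leq m_L(Y)+m_R(Y)$. Taking expectations gives
\begin{equation} \label{eq:first}
	a(S\setminus W)\leq\frac{m_L(S\setminus W)+m_R(S\setminus W)}{2}+c(S\setminus W)+3q^2\enspace.
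\end{equation}

The second set is $Y=R\cup Z$, where
\[
	R=\{s\in S\mid t_s\leq q\}\qquad\text{and}\qquad Z=\{s\in W\mid t_{r(s)}\leq q<t_s\leq1/2\}\enspace.
\]
The point of this choice is that, for $s\in Z$, the edge $o(s)$ at the left endpoint of $s$ already belongs to $N(R)$. Thus, $m(N(R\cup Z))\leq m(N(R))+m_R(Z)$. Since $R$ is a prefix of the order, $\bE[w(R)]=\bE[g(R)]=g_q(S)$. Moreover, $\bE[m(N(R))]\leq2q\cdot m(O)$, and every edge belongs to $Z$ with probability at most $q/2$. Taking expectations in~\eqref{eq:pointwise} and using~\eqref{eq:expectations}, we get
\[
	g_q(S)+q\sum_{s\in W}[a(s)-I(r(s),s)]\leq2q\cdot[m(O)+c(S)]+q\cdot\left[\frac{m_R(W)}2+c(W)\right]+3q^2\enspace.
\]
By parts (a) and (d) of Lemma~\ref{lem:structure}, the first terms of the two sides nearly cancel: $2[m(O)+c(S)]-g_q(S)/q\leq2\eps+6q^2$. Dividing by $q$ therefore yields
\begin{equation} \label{eq:second}
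	a(W)\leq\sum_{s\in W}I(r(s),s)+\frac{m_R(W)}2+c(W)+3\eps\enspace.
\end{equation}

Adding~\eqref{eq:first} and~\eqref{eq:second}, and using parts (a) and (c) of Lemma~\ref{lem:structure}, we obtain
\[
	\Lambda\geq a(S)-\frac{m(O)}2-c(S)-4\eps\geq a(S)-\frac14-5\eps\enspace.
\]
It remains to bound $a(S)=g_{1/2}(S)-g_q(S)$. The steering function used for $S_0$ is $g_{1/2}$, so Lemma~\ref{lem:structure}(e) and Observation~\ref{obs:sample} give $g_{1/2}(S)\geq\frac12[1-g_{1/2}(S)]-10\eps$. Hence, $g_{1/2}(S)\geq1/3-20\eps/3$. Since $g_q(S)\leq2q$, we conclude that $a(S)\geq1/3-7\eps$, and so $\Lambda\geq1/12-12\eps$.
\end{proof}

We can now complete the proof by showing that the algorithm removes more credit than it has.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the weights from Lemma~\ref{lem:learn}. Twins have the same credit and are interchangeable in $g$, so we may view $m$ as weights on $OPT$, or on any matching obtained from it by switching to twins. Let $\Gamma_i$ be the value of $\sum_{o\in OPT}\min\{\beta(o),m(o)\}$ at the beginning of iteration $i$. By Lemmata~\ref{lem:total} and~\ref{lem:learn},
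\begin{equation} \label{eq:start}
	\text{the total initial credit is at most $4.1$}\qquad\text{and}\qquad\Gamma_1\geq0.08\enspace.
\end{equation}

Consider iteration $i$, and let $\beta$ denote the credits at its beginning. Let $X_i$ be the set of edges of $S_i$ that have the same endpoints as some edge of $OPT$. The credit removed in this iteration from the pairs matched by $OPT$ is
\[
	y_i(X_i)\leq g^\beta(X_i)\leq g(X_i)\leq3\eps\enspace,
\]
where the first inequality follows from Observation~\ref{obs:order} and the last from Corollary~\ref{cor:parallel}. By induction, $\Gamma_i\geq0.08-3\eps(i-1)$.

The total credit removed in iteration $i$ is $y_i(S_i)=g^\beta(S_i)$. Let $O$ be the copy of $OPT$ associated with $S_i$. For every $X\subseteq O$, Lemma~\ref{lem:structure}(a) for $S_0$ gives $g(X)+\beta(O\setminus X)\geq m(X)+\beta(O\setminus X)\geq\Gamma_i$. Thus, $g^\beta(O)\geq\Gamma_i$. By Lemma~\ref{lem:structure}(e) for $S_i$ and the monotonicity of $g^\beta$,
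\[
	g^\beta(S_i)\geq g^\beta(O\mid S_i)-10\eps\geq\Gamma_i-g^\beta(S_i)-10\eps\enspace.
\]
The total credit removed in all the iterations is therefore at least
\[
	\sum_{i=1}^{200}\left(\frac{\Gamma_i}2-5\eps\right)\geq200\cdot(0.04-5\eps)-\frac{3\eps}{2}\cdot19900=4.915\enspace.
\]
This contradicts~\eqref{eq:start}, because the credits never become negative. Hence, one of the matchings compared in the last line of Algorithm~\ref{alg:main} is not bad, and so neither is the output.
\end{proof}

\appendix

\section{Implementation with a Value Oracle} \label{app:sampling}

Here we remove the assumption that expectations can be computed exactly. The only quantities that the algorithm cannot compute from the value oracle are the values of $g_q$ and $g_{1/2}$ and the overlaps. Each of them is the expectation of an efficiently samplable random variable with values in $[0,nM]$. For $I_S(r,s)$, this variable is $(1/2-q)\cdot[g(s\mid T)-g(s\mid T+r)]$, where $t$ is uniform in $[q,1/2]$ and $T=\RSet_t(S-s)$. By Hoeffding's inequality, the average of polynomially many samples estimates such a quantity up to any additive error of the form $M/\mathrm{poly}(n)$, with an exponentially small failure probability.

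Let $\tau=\delta M/(2n)$. We make two changes in the algorithm.
\begin{itemize}
	\item In every iteration, Algorithm~\ref{alg:search} estimates $\Phi(S')-\Phi(S)$ up to an error of $\tau/3$ for every matching $S'$ with $|S\triangle S'|\leq L$. It moves to a matching whose estimate is at least $2\tau/3$, and it stops if there is no such matching. It also stops once it has made more than $12n^2/\delta$ moves.
	\item Algorithm~\ref{alg:main} sets the initial credits using estimates of the overlaps with an error of at most $\eps M/n^2$. These estimates are averages of non-negative samples, so the credits are non-negative.
\end{itemize}
The modified algorithm makes polynomially many estimates, each with fresh samples. By the union bound, a polynomial number of samples suffices to make all of them accurate with the probability required by Theorem~\ref{thm:main}. Assume that they are all accurate.

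Every move of the search then increases $\Phi$ by at least $\tau/3$. Since $\Phi(\varnothing)=0$ and $\Phi\leq2nM$, there are at most $12n^2/\delta$ moves. Hence, the search stops because all its estimates are below $2\tau/3$, and its output obeys~\eqref{eq:local}. Thus, Lemmata~\ref{lem:swap} and~\ref{lem:structure} and Corollary~\ref{cor:parallel} remain valid. Lemmata~\ref{lem:total} and~\ref{lem:learn} remain valid for the credits defined by the exact overlaps in $S_0$.

Recall that $M\leq2$ under the assumption that we contradict. There are at most $n^2$ overlaps, and each affects four pairs. So the estimated credits differ from the exact ones by at most $8\eps$ in total. Since $4+16q+8\eps\leq4.1$ and $1/12-21\eps\geq0.08$, the bounds in~\eqref{eq:start} still hold. The rest of the proof of Theorem~\ref{thm:main} uses nothing else about the initial credits, and it applies unchanged.

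\section{Proof of Lemma~\ref{lem:swap}} \label{app:swap}

Recall that $S$ obeys~\eqref{eq:local}, $\phi(o)=\Phi(o\mid S\cup O_{<o})$, $Y\subseteq S$ and $B\subseteq O\setminus N(Y)$. We have to show that $\Phi(S)-\Phi(Y)\geq\phi(B)-2\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
The edges of $(S\setminus Y)\cup B$ form vertex disjoint alternating paths and cycles, where two parallel edges count as a cycle. None of these edges touches an edge of $Y$. We first cut the paths and cycles into short pieces.

Let $k=2/\delta$, and number the edges of $B$ consecutively along each path or cycle. The residues of these numbers modulo $k$ split $B$ into $k$ classes. By Observation~\ref{obs:order}, $\phi(B)\leq\Phi(B)\leq2g(B)\leq2$. Hence, some class $D$ has $\phi(D)\leq2/k=\delta$.

Let $C_1,\dotsc,C_p$ be the edge sets of the connected components of $(S\setminus Y)\cup(B\setminus D)$, and note that $p\leq n$. Write $A_j=C_j\cap S$ and $B_j=C_j\cap B$. Each set $B_j$ consists of at most two runs of consecutively numbered edges, where two runs occur only when the numbering wraps around a cycle. Each run has fewer than $k$ edges. Thus, $|B_j|\leq2k$, and since $C_j$ is alternating, $|C_j|\leq4k+1=L$.

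Every edge of $S$ that touches $B_j$ belongs to $A_j$, so $(S\setminus A_j)\cup B_j$ is a matching. By~\eqref{eq:local}, the bound $M\leq2$ and Observation~\ref{obs:order},
\[
	\Phi(S)+\frac{\delta}{n}\geq\Phi(S\setminus A_j)+\Phi(B_j\mid S\setminus A_j)\geq\Phi(S\setminus A_j)+\phi(B_j)\enspace.
\]
Equivalently, $\Phi(A_j\mid S\setminus A_j)\geq\phi(B_j)-\delta/n$. The sets $A_j$ partition $S\setminus Y$, and the sets $B_j$ partition $B\setminus D$. Therefore, by the submodularity of $\Phi$,
\begin{align*}
	\Phi(S)-\Phi(Y)
	&=\sum_{j=1}^p\Phi(A_j\mid Y\cup A_1\cup\dotsb\cup A_{j-1})
	\geq\sum_{j=1}^p\Phi(A_j\mid S\setminus A_j)\\
	&\geq\phi(B)-\phi(D)-\delta\geq\phi(B)-2\delta\enspace.\qedhere
\end{align*}
\end{proof}

\end{document}
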